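\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\CN{{\mathcal N}}
\def\CE{{\mathcal E}}

\begin{document}

\title{Multi-Server Unsplittable Routing for Federated Learning over Satellite Networks:\\ How Much Capacity Buys Tractability?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In in-orbit federated learning (FL), models travel between servers and client satellites over a time-varying network. Zhao et al.\ recently showed that, when each transfer must follow a single path, one model can be routed optimally in polynomial time, whereas routing two is NP-hard with either a common server or separate servers. This paper determines how much additional link capacity removes the hardness. For $S$ servers and any number of models, the answer is exactly the factor $1+(S+1)^{S+1}/S^S$, which is $7.75$ for two servers. With capacities multiplied by this factor, a polynomial-time algorithm meets every deadline achievable in the original network. For every fixed $S$ and every smaller factor, doing so is NP-hard, even with constantly many models and one symmetric link per snapshot. The same number is the optimal approximation ratio for minimum-congestion unsplittable flow in directed graphs with $S$ sources. We also prove that the threshold for two models is exactly $2$, even when they share a server and all links have the capacity of the larger model. The reductions start from 3SAT and do not use the PCP theorem.
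\end{abstract}

\section{Introduction}

A round of federated learning (FL) sends a global model from a server to its clients and brings their updates back. In a satellite constellation, both transfers are relayed over links that appear and disappear as the satellites move. Several models may be trained at once, at different servers, and they then compete for the same links.

Zhao, Yuan, Deng, Cao, and Dong~\cite{Zhao} classified the resulting routing problems as polynomial or NP-hard. For unicast with unsplittable flow, their boundary lies between one model and two. They also show that the hardness persists with more models and with separate servers. This classification does not tell us whether the hardness disappears once the links have some spare capacity, or whether more servers make the problem harder. We therefore ask:\par
\emph{\textbf{Question:} By what factor must link capacities grow before a polynomial-time algorithm can match optimal unsplittable routing with $S$ servers?}\par

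For one server, this is a question about single-source unsplittable flow~\cite{Kleinberg}. Dinitz, Garg, and Goemans~\cite{DGG} achieve factor $2$ when no link is smaller than a demand, and factor $5$ in general, improving on~\cite{KS}. Applying their method to each server's part of a joint fractional flow gives $4S+1$. On the hardness side, the bound known to us for one source is $3/2$, inherited from scheduling~\cite{LST,KS}. Erlebach and Hall~\cite{EH} rule out factors below $2$ when a cost budget must also be met; see~\cite{KuSw} for recent algorithms with costs. The recent conditional bound of $2$ for unrelated machines~\cite{APV} lets the size of a job depend on the machine, which routing does not. For two sources, the hardness of integral two-commodity flow~\cite{EIS} rules out factors below $2$. The super-constant bounds of~\cite{CN,CGKT} concern an unbounded number of sources. We know of no earlier matching bounds for any fixed number of sources.

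We answer the question for every $S$. Throughout, let
\[
R_S=\frac{(S+1)^{S+1}}{S^S}.
\]
Our contributions, summarized in Table~\ref{tab:results}, are as follows.
\begin{itemize}
\item We give a polynomial-time algorithm with factor $1+R_S$. It rounds each server's traffic in size classes, and staggers the class boundaries across the servers. The factor grows as $eS$ rather than $4S$.
\item We prove that every factor below $1+R_S$ is NP-hard to achieve. This is the main result. It holds for both model distribution and model collection. Below the threshold, the distribution time cannot be approximated within any constant.
\item For $M$ models on at least $M-1$ servers, we prove that the threshold is exactly $M$. Routing the models separately by the one-model algorithms of~\cite{Zhao} is thus optimal in this setting, which includes all two-model instances.
\end{itemize}

\begin{table}[t]
\centering
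\caption{Capacity factors for unsplittable unicast routing. Each threshold is attained in polynomial time, and any smaller factor is NP-hard. ($S$ = number of servers, $M$ = number of models.)}
\label{tab:results}
\begin{tabular}{l|cc}
\toprule
\textbf{Setting} & \textbf{Earlier methods} & \textbf{Threshold}\\
\midrule
Any fixed $S$ & $4S+1$ & $1+R_S$\\
\quad $S=1$ & $5$ & $5$\\
\quad $S=2$ & $9$ & $7.75$\\
\quad $S=3$ & $13$ & $283/27\approx10.48$\\
\midrule
Fixed $M$, $S\ge M-1$ & $M$ & $M$\\
$S=1$, each link fits each model & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. Forcing congestion by nested intervals is due to Chuzhoy and Naor~\cite{CN}, and our case of equal model sizes is close to their construction. The cost function in Section~\ref{sec:bids} is that of online bidding~\cite{CKNY}. The constant $R_S$ and the recurrence behind it are familiar from searching on $S+1$ rays~\cite{Gal,BCR}. Lemma~\ref{lem:clash} is in the spirit of the combinatorial gap theorem of Barto and Kozik~\cite{BK}. The new step is Lemma~\ref{lem:main}. It forces each server to pay the cost of a bidding strategy, and it forces the payments of all servers onto the same links.

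\begin{remark}
The lower bounds are worst-case statements. The number of models and the degree of the polynomial in the main reduction depend on $S$ and on the distance to the threshold, and the degree is very large. $\Box$
\end{remark}

\section{Preliminaries}

\subsection{Time-Varying Graphs and Problem Variants}

We use the time-varying graph (TVG) of~\cite{Zhao}. There are $K$ snapshots, and node $i\S k$ represents satellite $i$ in snapshot $k$. A link within a snapshot has a capacity in each direction. A caching arc, whose capacity never binds, leads from $i\S k$ to $i\S(k+1)$. We write $p_a$ for the capacity of arc $a$.

Each of $M$ models has a size, a server, and a set of clients. There are $S$ distinct servers. A \emph{request} is a pair of a model and one of its clients, and a \emph{routing} gives every request one simple path. The \emph{load} of an arc is the total size of the requests using it. The \emph{congestion} is the largest ratio of load to capacity.

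Following the naming in~\cite{Zhao}, we consider two problems with unsplittable flow (UF). Both require congestion at most one.
\begin{itemize}
\item $M$-UF-NCS is model collection with no client selection. A request of client $c$ with server $s$ goes from $c\S\kappa_c$ to $s\S K$, where $\kappa_c$ is given.
\item $M$-UF-MM is model distribution with the min-max objective. The request goes from $s\S1$ to $c\S k$, and the common deadline $k$ is minimized.
\end{itemize}
Problem $M$-UF-WS instead minimizes the weighted sum of the clients' completion snapshots.

\subsection{Capacity Factor}

An algorithm has \emph{capacity factor} $\beta\ge1$ if, on every feasible instance, it returns a routing of congestion at most $\beta$. For $M$-UF-MM, this routing must also finish no later than the optimum under the original capacities.

Our reductions produce \emph{static instances}. A static instance is a capacitated acyclic digraph, possibly with parallel arcs. Its servers have no outgoing arcs, and each client sends one request to its server. Requests with the same size and server belong to one model.

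\begin{lemma}
\label{lem:tvg}
A static instance can be converted in polynomial time into a TVG instance of model collection, or of model distribution by snapshot $K$, with the same minimum congestion on communication links. Every snapshot has just one link, of equal capacity in both directions.
\end{lemma}
\begin{proof}
Make each vertex a satellite, and list the arcs in topological order of their tails. For each arc $(u,v)$ in turn, add a new relay $w$ and two snapshots. The first contains link $\{u,w\}$ and the second link $\{w,v\}$, both with the capacity of $(u,v)$. Set all $\kappa_c=1$.

The arcs of a directed path appear in the right temporal order, so every static routing can be realized. Conversely, $w$ is neither a client nor a server and has no other links. A simple client-to-server path can therefore use $w$ only to move from $u$ to $v$. This proves the claim for collection. Reversing time proves it for distribution.
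\end{proof}

\subsection{Known Results Used}

\textbf{[Rounding Theorem~\cite{DGG}]} Suppose a fractional flow $y$ in a digraph sends demands of size at most $q$ from one source to given terminals. In polynomial time, one can route every demand on a single path so that each arc $a$ has load at most $y_a+q$.

By first deleting the arcs with $y_a=0$, we may assume that they remain unused. By reversing arcs, the theorem also applies to a single sink.

\textbf{[3SAT Problem]} The input is a formula $\varphi$ with a set $\CE$ of clauses, each a disjunction of three literals. Deciding whether $\varphi$ is satisfiable is NP-complete~\cite{GJ}.

\section{The Tractable Regime}

\begin{theorem}
\label{theo:upper}
With $S$ servers and any number $M$ of models, $M$-UF-NCS and $M$-UF-MM have polynomial-time algorithms with capacity factor $1+R_S$.
\end{theorem}
\begin{proof}
Consider the linear program (LP) that routes all requests fractionally within the capacities, where a request of size $q$ may use only arcs with $p_a\ge q$. Every feasible routing is an LP solution. For $M$-UF-MM, use the smallest deadline for which the LP is feasible.

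Let $\theta=1+1/S$, and number the servers $1,\dots,S$. For each integer $i$, class $i$ consists of the requests with size in $(\theta^{i-S},\theta^i]$ whose server number is congruent to $i$ modulo $S$. These classes partition the requests, and each has a single server. Apply the rounding theorem to the flow of each nonempty class.

Class $i$ increases a load by at most $\theta^i$. It can use arc $a$ only if $p_a>\theta^{i-S}$. Hence the final load of $a$ is at most
\[
p_a+\sum_{i:\ \theta^i<\theta^Sp_a}\theta^i
\le p_a+\frac{\theta^{S+1}}{\theta-1}\,p_a=(1+R_S)p_a.\qedhere
\]
\end{proof}

\section{The NP-Hard Regime}

The loss in Theorem~\ref{theo:upper} has two parts. The fractional flow can fill a link, and each size class can add one more model. We show that both parts are unavoidable.

The reduction nests the routes of small models inside those of larger models. If $\varphi$ is unsatisfiable, the routes overlap, unless a large model leaves through an exit meant for a smaller one. Such an exit leads to a link dimensioned for the smaller model, where the construction is repeated. A server must thus either stack many sizes on one link or put an oversized model on a thin link. Section~\ref{sec:bids} quantifies this tradeoff.

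With several servers there is a further difficulty. Their routes must share links, so the exits built for one server are also open to the others. Section~\ref{sec:server} controls this by using more copies of the network than the escaping traffic can spoil.

\subsection{Bid Sets}
\label{sec:bids}

Let $Q$ be a finite set of positive integers. A \emph{bid set} is a set $B\subseteq Q$ containing $\max Q$. For $p\in Q$, let $f_B(p)$ be the sum of the elements of $B$ up to and including the smallest one that is at least $p$.

\begin{lemma}
\label{lem:bids}
Let $1\le r<R_S$, let $m$ be sufficiently large, and let $Q=\{m,m+1,\dots,m^2\}$. For any bid sets $B_1,\dots,B_S$, some $p\in Q$ satisfies $\sum_j f_{B_j}(p)>rp$.
\end{lemma}
\begin{proof}
Suppose not. Fix $\rho\in(r,R_S)$, and assume $r(m+1)\le\rho m$. List all bids, with multiplicity, as $b_1\le\dots\le b_n$, and put $\sigma_i=b_1+\dots+b_i$. Exactly the last $S$ bids equal $m^2$.

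For $i\le n-S$, take $p=b_i+1$. Each set pays for all its bids up to $b_i$ and for one larger bid. At least $i+S$ bids are paid for in total, so
\begin{equation}
\sigma_{i+S}\le r(b_i+1)\le\rho b_i.\label{eq:rec}
\end{equation}
In particular $b_{i+1}\le\rho b_i$. Taking $p=m$ gives $b_1\le\rho m$. Thus $m^2\le\rho^nm$, and $n$ tends to infinity with $m$.

Differentiation shows that the maximum of $\lambda(1-\lambda^S/\rho)$ over $\lambda>0$ is $\gamma=(\rho/R_S)^{1/S}<1$. Suppose $\sigma_i\ge\lambda\sigma_{i-1}$ for $2\le i\le n'$, where $n'\le n$. For $2\le i\le n'-S$, inequality~\eqref{eq:rec} then gives
\[
\sigma_{i-1}=\sigma_i-b_i\le(1-\lambda^S/\rho)\sigma_i\le(\gamma/\lambda)\sigma_i.
\]
So $(\lambda,n')$ can be replaced by $(\lambda/\gamma,n'-S)$. Starting from $(1,n)$, we obtain $\sigma_2/\sigma_1\ge\gamma^{-\lfloor(n-2)/S\rfloor}$. But~\eqref{eq:rec} gives $\sigma_2/\sigma_1\le\rho$, a contradiction for large $n$.
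\end{proof}

The next lemma provides the blueprint for one server. For a function $\Lambda:Q\to\mathbb R$, a \emph{$\Lambda$-tree} is a finite rooted tree in which each node $u$ has a capacity $p_u\in Q$ and sizes $q_{u,1}>\dots>q_{u,h_u}$ in $Q$, with $h_u\ge1$, such that:
\begin{itemize}
\item $\sum_i q_{u,i}>\Lambda(p_u)$, and $q_{u,i}\le p_u$ for all $i\ge2$;
\item the children of $u$ are indexed by $i=2,\dots,h_u$, and the child $v$ of index $i$ has $p_v=q_{u,i}$ and $q_{v,1}=q_{u,i-1}$.
\end{itemize}
Note that the first size never increases from a node to a child. The tree is \emph{closed} if the first size of its root equals the root's capacity.

\begin{lemma}
\label{lem:tree}
If no bid set $B$ satisfies $f_B\le\Lambda$ on $Q$, then a closed $\Lambda$-tree exists.
\end{lemma}
\begin{proof}
Call $(p,q)$ \emph{certified} if some $\Lambda$-tree has a root with capacity $p$ and first size $q$. Let $b_1=\max Q$. Given $b_i$, let $b_{i+1}$ be the largest $p<b_i$ for which $(p,b_i)$ is certified, and stop if there is none. This yields a bid set $B=\{b_1>\dots>b_n\}$.

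By assumption, $f_B(p)>\Lambda(p)$ for some $p$. Let $b_i$ be the smallest bid that is at least $p$. Take a root with capacity $p$ and sizes $b_i,\dots,b_n$, and attach the trees certifying $(b_{i+1},b_i),\dots,(b_n,b_{n-1})$. This is a $\Lambda$-tree, so $(p,b_i)$ is certified. If $p<b_i$, then $b_{i+1}$ exists and is at least $p$, contrary to the choice of $i$. Hence $p=b_i$, and the tree is closed.
\end{proof}

\subsection{Clashing Selections}

A \emph{selection} for a list of clauses chooses one literal at each position of the list. It is \emph{true} under an assignment if all chosen literals are true. Two selections \emph{clash} if one contains a literal whose negation is in the other. Among pairwise clashing selections, at most one is true under any assignment.

\begin{lemma}
\label{lem:clash}
For every power of two $g$ and every positive integer $\chi$, there is an integer $L=L(g,\chi)$ with the following property. Let $\varphi$ be unsatisfiable, and give each list in $\CE^L$ a selection and one of $\chi$ colors. Then there are $g$ lists of the same color whose selections pairwise clash.
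\end{lemma}
\begin{proof}
Set $L(1,\chi)=1$ and $L(2g,\chi)=\chi+L(g,\chi3^\chi)$. The case $g=1$ is trivial. For the inductive step, write a list as $(x,y)$ with $x\in\CE^\chi$.

Fix $x$. Color each $y$ by the color of $(x,y)$ together with the part of its selection that lies on $x$. By induction, $g$ suffixes $y$ agree on these data and have pairwise clashing selections. Give $x$ their common color and their common selection on $x$.

There is a color $i\in\{1,\dots,\chi\}$ such that every clause is the $i$th entry of some prefix $x$ of color $i$. Otherwise, choose a missing clause for each $i$; the list of these clauses could have no color. The literals selected in position $i$ by the prefixes of color $i$ therefore meet every clause. Since $\varphi$ is unsatisfiable, two of them are complementary. The two corresponding prefixes, each with its $g$ suffixes, give the required $2g$ lists.
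\end{proof}

\subsection{Lanes and Guards}

Our networks consist of distinguished paths, called \emph{lanes}, and further arcs, called \emph{connectors}. Connectors have capacity $\bar q=\max Q$. Every lane begins as a single arc. To \emph{place a lane inside} lane $\ell$, subdivide the last arc of $\ell$ into three arcs of the same capacity, and declare the middle one a new lane. We call $\ell$ its \emph{host}. Thus two distinct lanes are either vertex-disjoint, or one lies in the interior of the other.

Given a routing, a lane \emph{carries} the total size of the paths that contain the whole lane. We will use the following observation. If a path enters a lane by a connector to its first vertex and traverses it entirely, then the lane carries at least what its host carries plus the size of that path.

Every lane has a \emph{guard}, which is a Boolean formula of bounded length in the variables of $\varphi$. The guard of a host always implies the guards of the lanes inside it. A routing is \emph{canonical} for a truth assignment if each path is a concatenation of connectors and whole lanes, which it \emph{occupies}, and:
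\begin{itemize}
\item each occupied connector or lane is occupied by only one path, and has capacity at least that path's size;
\item each occupied lane has a true guard, and its host has a false guard.
\end{itemize}
In a canonical routing, a lane with a false guard is not occupied and does not lie in an occupied lane. Consequently no occupied lane lies in another, and the congestion is at most one.

Let $F$ be a nonempty tuple of lanes, with repetitions allowed. It is \emph{safe} if every truth assignment makes the guard of some entry false. It is \emph{$\delta$-sparse} if every truth assignment makes the guards of at most $\delta|F|$ entries true. These conditions range over all assignments, whether or not they satisfy $\varphi$. For tuples of bounded length they involve boundedly many variables, and can be tested by enumeration.

Finally, given a routing, a \emph{$(\delta,G)$-witness for $(p,X)$} is a $\delta$-sparse tuple of at most $G$ lanes, each of capacity $p$ and each carrying at least $X$.

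\subsection{Adding the Servers One at a Time}
\label{sec:server}

\begin{lemma}
\label{lem:main}
Fix $Q$, $\beta\ge1$, an integer $j\ge0$, and a rational $\delta\in(0,1/2)$. There are a constant $G$ and a polynomial-time algorithm that turns $\varphi$ into a static instance $\CN_j$, made of guarded lanes and connectors, with servers $s_1,\dots,s_j$ and all sizes and capacities in $Q$, such that:
\begin{enumerate}
\item[(a)] Every satisfying assignment of $\varphi$ has a canonical routing.
\item[(b)] If $\varphi$ is unsatisfiable, then for every routing of congestion at most $\beta$ there are bid sets $B_1,\dots,B_j$ such that, for every $p\in Q$, there is a $(\delta,G)$-witness for $\big(p,\sum_{i\le j}f_{B_i}(p)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, for all $\delta$ simultaneously. The network $\CN_0$ has no clients. It consists of one isolated lane of each capacity in $Q$, with guard false. Now let $j\ge1$.

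\emph{Constants.} Consider all functions $\Lambda$ from $Q$ to the subset sums of $Q$, including zero, for which no bid set satisfies $f_B\le\Lambda$. There are finitely many. Fix a closed $\Lambda$-tree for each, by Lemma~\ref{lem:tree}. A \emph{stage} of such a tree is a pair $(u,i)$ with $0\le i\le h_u$. Let $N$ bound the number of stages of every tree.

Put $\delta_0=\delta/(3N)^{N+1}$, and obtain $\CN_{j-1}$ and its constant $G_0$ from the induction hypothesis for $\delta_0$. Choose a power of two $g\ge1/\delta_0$, and set
\[
G=(G_0g)^N,\qquad L=L(g,GN).
\]

\emph{Generations.} Take copies of $\CN_{j-1}$ that share their servers and are otherwise disjoint. Arrange them in $N2^{|Q|(j-1)}$ generations. If $\CN_{j-1}$ has $A$ arcs, generation $t$ has
\begin{equation}
n_t=1+\lceil\beta\bar q\rceil A\,(n_1+\dots+n_{t-1})\label{eq:gen}
\end{equation}
copies. Call their lanes \emph{old}.

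\emph{Construction for server $s_j$.} Add $s_j$, and do the following separately for each of the fixed trees. A \emph{site} $\omega$ assigns to every tree node $u$ an old lane $\omega_u$ of capacity $p_u$, such that the lane of a child is in a strictly earlier generation than that of its parent. Every new lane will have a site, a stage, and a list of clauses called its \emph{tag}. First apply rule~1. Then process the nodes from the root down, and the stages of each node in increasing order, using the other rules.
\begin{enumerate}
\item For each site $\omega$ and node $u$, place a lane of stage $(u,0)$ and site $\omega$ inside $\omega_u$. Its tag is empty. Its guard is the disjunction of the guards of all the lanes $\omega_v$ of the site.
\item Let $i\ge2$, or let $u$ be the root and $i=1$. For every safe tuple $F$ of at most $G$ lanes of stage $(u,i-1)$ and every $z\in\CE^L$, create a client $(F,z)$ of $s_j$ with size $q_{u,i}$. For each entry $\ell$ of $F$ and each selection for $z$, place a lane of stage $(u,i)$ inside $\ell$, and connect the client to its first vertex. This lane has the site of $\ell$, and its tag is that of $\ell$ followed by $z$.
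\item Let $\ell$ have stage $(u,i)$ with $i\ge2$, and let $v$ be the child of $u$ of index $i$. For each selection for the entire tag of $\ell$, place a lane of stage $(v,1)$ inside the stage-$(v,0)$ lane of the site of $\ell$. Connect the last vertex of $\ell$ to its first vertex. This lane has the site and the tag of $\ell$.
\item Connect the last vertex of every lane of stage $(u,1)$ to $s_j$.
\end{enumerate}
Each lane made by rule~2 or~3 is associated with a selection. Its guard states that its host's guard is true or its selection is true.

This defines $\CN_j$. Every new connector leaves a new client, enters $s_j$, or leads to an earlier generation, so $\CN_j$ is acyclic. Tags and guards have bounded length. There are constantly many generations, trees, and stages, and each increases the size polynomially. The construction therefore takes polynomial time.

\emph{Proof of (a).} Route the old clients canonically in their copies. For a new client $(F,z)$, choose an entry $\ell$ with a false guard, which exists because $F$ is safe. Choose a true selection for $z$, and occupy the corresponding lane inside $\ell$. If $i=1$, continue to $s_j$.

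If $i\ge2$, first continue through a lane given by rule~3 whose selection is true. The host of that lane has the same guard as the stage-$(u,0)$ lane containing $\ell$, so this guard is false. The lanes used have capacities $p_u\ge q_{u,i}$ and $p_v=q_{u,i}$. All lanes and connectors on the path were created for this client alone. The routing is thus canonical.

\emph{Proof of (b): copies without escapes.} Fix a routing of congestion at most $\beta$. Call a copy \emph{sealed} if none of its own clients uses a new connector. Suppose an old client in generation $t$ does use one. Its destination is not $s_j$, so it must finally reach its server through an arc of a generation before $t$. Each such arc takes at most $\beta\bar q$ paths. By~\eqref{eq:gen}, fewer than $n_t$ old clients of generation $t$ can escape in this way. Hence every generation contains a sealed copy.

The paths of a sealed copy's clients form a routing of $\CN_{j-1}$ with congestion at most $\beta$. The induction hypothesis gives bid sets $B_1,\dots,B_{j-1}$ for it. By the pigeonhole principle, $N$ sealed copies in distinct generations give the same bid sets. Fix these copies and sets, and write
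\[
W(p)=\sum_{i<j}f_{B_i}(p).
\]

Let $\Lambda(p)$ be the largest subset sum $X$ of $Q$ for which $\CN_j$ has a $(\delta,G)$-witness for $(p,W(p)+X)$. The value $X=0$ qualifies. If some bid set $B_j$ satisfies $f_{B_j}\le\Lambda$, then (b) holds. Otherwise, a closed $\Lambda$-tree was used in the construction. We derive a contradiction from the lanes built for this tree.

\emph{Proof of (b): the starting tuple.} Call a site $\omega$ \emph{loaded} if every $\omega_u$ carries at least $W(p_u)$. Call a lane of stage $(u,i)$ \emph{heavy} if its site is loaded and it carries at least
\[
W(p_u)+q_{u,1}+\dots+q_{u,i}.
\]
Assign distinct copies among the fixed ones to the tree nodes, with children in earlier generations than their parents. In the copy for $u$, take a $(\delta_0,G_0)$-witness $F_u$ for $(p_u,W(p_u))$. Every element of the product $\prod_uF_u$ is a loaded site. The stage-$(\mathrm{root},0)$ lanes of these sites form a tuple of at most $G_0^N$ heavy lanes. By the union bound, it is $N\delta_0$-sparse.

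\emph{Proof of (b): advancing the tuple.} Let $F$ be an $\varepsilon$-sparse tuple of at most $G$ heavy lanes of stage $(u,i)$. Assume that $\varepsilon<1/2$, that $i<h_u$, and that $i\ge1$ unless $u$ is the root. We claim that there is a $(2N\varepsilon+1/g)$-sparse tuple of at most $g|F|$ heavy lanes, all of stage $(u,i+1)$ or all of stage $(v,1)$ for one proper descendant $v$ of $u$.

Consider a client $(F',z)$ created for stage $(u,i+1)$, whose path first enters a lane hosted by an entry $\ell$ of $F$. The path can leave that lane early only at the end of a nested lane of stage $(u,i')$ with $i'>i+1$. It then enters a lane of stage $(v,1)$, where $v$ is the child of index $i'$. There it again either traverses the lane or leaves early for a child of $v$. Since the tree is finite, this descent ends at a lane that is traversed entirely. Call it the client's \emph{final lane}. It has the site of $\ell$, and it has three properties.
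\begin{itemize}
\item It is heavy. For stage $(u,i+1)$, the path adds $q_{u,i+1}$ to what $\ell$ carries. For stage $(v,1)$, where $v$ is now any descendant reached, it adds $q_{u,i+1}$ to at least $W(p_v)$, and $q_{u,i+1}\ge q_{u,i'-1}\ge q_{v,1}$.
\item Its selection includes a selection for $z$, since tags are inherited during the descent.
\item Its guard is true only if its selection is true or the guard of $\ell$ is true. Indeed, its host is either $\ell$ or a stage-$(v,0)$ lane of the site of $\ell$.
\end{itemize}

Call $\ell$ \emph{productive} for a stage if $g$ such clients, all starting inside $\ell$, have final lanes of that stage with pairwise clashing selections. More than half of the entries of $F$ are productive for some stage. Otherwise, the unproductive entries would form a safe tuple $F'$, as $\varepsilon<1/2$. Color each $z\in\CE^L$ by the entry in which client $(F',z)$ starts and by the stage of its final lane. Give $z$ the selection supplied by that final lane. There are at most $GN$ colors, so Lemma~\ref{lem:clash} makes an entry of $F'$ productive, a contradiction.

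Thus some $n'\ge|F|/(2N)$ entries are productive for the same stage. Take the $g$ final lanes of each. Under any truth assignment, at most $\varepsilon|F|$ entries of $F$ have true guards. Each other entry contributes at most one final lane with a true guard. The fraction of true guards in the new tuple is therefore at most
\[
\frac{g\varepsilon|F|+n'}{gn'}\le2N\varepsilon+\frac1g,
\]
which proves the claim.

\emph{Proof of (b): conclusion.} Apply the claim repeatedly to the starting tuple. No stage recurs, so there are fewer than $N$ steps. Since $1/g\le\delta_0$, each step multiplies the sparsity bound by at most $3N$. The tuples hence remain $\delta$-sparse and of length at most $G$. The process ends at a stage $(u,h_u)$, with a $(\delta,G)$-witness for
\[
\big(p_u,\ W(p_u)+q_{u,1}+\dots+q_{u,h_u}\big).
\]
The added term is a subset sum of $Q$ larger than $\Lambda(p_u)$. This contradicts the definition of $\Lambda$.
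\end{proof}

\subsection{The Matching Lower Bound}

Lemmas~\ref{lem:bids} and~\ref{lem:main} account for the term $R_S$. One further small model accounts for the remaining term $1$.

\begin{theorem}
\label{theo:lower}
Fix $S\ge1$ and $1\le\beta<1+R_S$. There is a constant $M$ such that, for static instances with $S$ servers and $M$ models, it is NP-hard to distinguish minimum congestion at most $1$ from minimum congestion above $\beta$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $M$-UF-NCS or $M$-UF-MM with $S$ servers has capacity factor $\beta$, even with one symmetric link per snapshot.
\end{theorem}
\begin{proof}
Choose $r\in[1,R_S)$ and a rational $\delta\in(0,1/2)$ with $r+1-\delta>\beta$. Choose $m>\beta$ large enough for Lemma~\ref{lem:bids} and for
\[
r+1-\delta-1/m>\beta.
\]
Construct $\CN_S$ for $Q=\{m,\dots,m^2\}$.

For every $\delta$-sparse tuple $F$ of at most $G$ lanes of $\CN_S$ with a common capacity $p$, make the following addition. Place a new lane inside each entry of $F$, and join its last vertex to $s_1$ by $p$ parallel arcs of capacity $1$. Create $\lfloor(1-\delta)p|F|\rfloor$ clients of $s_1$ with size $1$, and connect each to the first vertices of these $|F|$ new lanes. The instance has polynomial size and at most $S|Q|+1$ models.

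Suppose $\varphi$ is satisfiable, and take a canonical routing of $\CN_S$. In each tuple $F$, at least $(1-\delta)|F|$ entries have false guards. The new lanes inside them are unused, and each can take $p$ unit requests. All requests can thus be routed with congestion at most $1$.

Suppose $\varphi$ is unsatisfiable and some routing has congestion at most $\beta$. The clients of $\CN_S$ have size at least $m>\beta$, so they cannot use the unit arcs. Their paths therefore form a routing of $\CN_S$. By Lemmas~\ref{lem:main} and~\ref{lem:bids}, this routing has a $(\delta,G)$-witness $F$ for $(p,rp)$, for some $p\in Q$.

Every unit client created for $F$ must use one of the $|F|$ new lanes of $F$, each of which is a single arc. One of these arcs takes at least $(1-\delta)p-1$ unit requests. Its load is at least
\[
rp+(1-\delta)p-1\ge(r+1-\delta-1/m)p>\beta p,
\]
a contradiction. Lemma~\ref{lem:tvg} transfers the result to TVGs.
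\end{proof}

Together, Theorems~\ref{theo:upper} and~\ref{theo:lower} also settle the corresponding problem on ordinary graphs.

\begin{corollary}
For every fixed $S$, minimum-congestion unsplittable flow in digraphs with $S$ sources has a polynomial-time $(1+R_S)$-approximation. No smaller constant ratio is possible unless $\mathrm P=\mathrm{NP}$, even in acyclic digraphs.
\end{corollary}
\begin{proof}
Find the least $\lambda$ for which the LP of Theorem~\ref{theo:upper} is feasible with capacities $\lambda p_a$. The permitted arcs change only at the polynomially many values $q/p_a$, so one LP per interval suffices. This $\lambda$ is at most the minimum congestion, and rounding gives congestion at most $(1+R_S)\lambda$. For hardness, reverse the arcs in Theorem~\ref{theo:lower}.
\end{proof}

Accepting a later completion time does not lower the threshold.

\begin{corollary}
Fix $S$, $\beta$, and $M$ as in Theorem~\ref{theo:lower}, and any integer $\alpha\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $M$-UF-MM or $M$-UF-WS achieves congestion at most $\beta$ and an objective value at most $\alpha$ times the original optimum.
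\end{corollary}
\begin{proof}
Take the distribution instance from Theorem~\ref{theo:lower}, with $K$ snapshots and $n$ clients of unit weight. Append $\alpha nK$ empty snapshots. Then append, for each client, a snapshot with a sufficiently large direct link from its server. If $\varphi$ is satisfiable, both optima are at most $nK$. Otherwise, every routing of congestion at most $\beta$ serves some client after snapshot $\alpha nK$.
\end{proof}

\section{Routing a Few Models}

Theorem~\ref{theo:lower} uses many model sizes. With one or two sizes, the same construction gives exact thresholds for small numbers of models, including the two-model problems of~\cite{Zhao}.

\begin{theorem}
\label{theo:few}
Fix $M\ge2$ and $S\in\{M-1,M\}$. With $S$ servers, $M$-UF-NCS and $M$-UF-MM admit capacity factor $M$ in polynomial time, and every factor $\beta<M$ is NP-hard.
\end{theorem}
\begin{proof}
Problems 1-UF-NCS and 1-UF-MM are solvable exactly in polynomial time~\cite{Zhao}. Solve each model separately with the full capacities, and superimpose the routings. The result has congestion at most $M$ and finishes no later than the joint optimum.

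For hardness with $S=M$, apply Lemma~\ref{lem:main} with $Q=\{1\}$. The only bid set is $\{1\}$. If $\varphi$ is unsatisfiable, a routing of congestion at most $\beta$ would have a unit-capacity lane carrying $M>\beta$, which is impossible.

For $S=M-1$, repeat the proof of Theorem~\ref{theo:lower} with $Q=\{m\}$. The only bid set is $\{m\}$, so there is a witness for $(m,Sm)$ without appeal to Lemma~\ref{lem:bids}. Some arc then has load at least $(S+1-\delta-1/m)m$. This exceeds $\beta m$ for small $\delta$ and large $m$.
\end{proof}

For two models, the thin links in this proof can be removed. This shows that the factor $2$ of~\cite{DGG} is optimal when no link is smaller than a demand.

\begin{corollary}
For 2-UF-NCS and 2-UF-MM with a common server, every capacity factor $\beta<2$ is NP-hard, even if all link capacities equal the size of the larger model.
\end{corollary}
\begin{proof}
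Use the instance of Theorem~\ref{theo:few} with $S=1$, taking $m$ so large that $2m-1>\beta m$. Every arc has capacity $m$, except for the unit arcs into $s_1$. Replace each of these by a two-arc path of capacity $m$. Add $m-1$ unit clients whose only arcs, also of capacity $m$, lead to its middle vertex.

The path still accommodates one further unit request. A request of size $m$ would raise the load on its second arc to $2m-1>\beta m$. These are the only two properties of the unit arcs used in the proof.
\end{proof}

\section{Conclusions}

We have determined how much capacity makes unsplittable FL routing tractable. With $S$ servers, the threshold is $1+(S+1)^{S+1}/S^S$, for model collection without client selection and for min-max model distribution. Common and separate servers, which receive the same NP-hardness classification in~\cite{Zhao}, thus need different amounts of capacity once there are many models. With two models, the threshold is $2$ in both cases.

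Some thresholds remain open. For $S\le M-2$, we do not know the exact value for a given number $M$ of models. If every link fits every model and $S\ge2$, the value is at least $S$ by the unit-size instances of Theorem~\ref{theo:few}, and at most $S+1$ by rounding one class per server. For the weighted-sum objective, we have proved only the lower bound.

\begin{thebibliography}{99}

\bibitem{Zhao} Y.~Zhao, D.~Yuan, T.~Deng, S.~Cao, and Y.~Dong, ``Optimal routing for federated learning over dynamic satellite networks: Tractable or not?'' arXiv:2604.19399, 2026.

\bibitem{Kleinberg} J.~M. Kleinberg, ``Single-source unsplittable flow,'' in \emph{Proc. FOCS}, 1996.

\bibitem{DGG} Y.~Dinitz, N.~Garg, and M.~X. Goemans, ``On the single-source unsplittable flow problem,'' \emph{Combinatorica}, vol.~19, no.~1, pp.~17--41, 1999.

\bibitem{KS} S.~G. Kolliopoulos and C.~Stein, ``Approximation algorithms for single-source unsplittable flow,'' \emph{SIAM J. Comput.}, vol.~31, no.~3, 2002.

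\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol.~46, 1990.

\bibitem{EH} T.~Erlebach and A.~Hall, ``NP-hardness of broadcast scheduling and inapproximability of single-source unsplittable min-cost flow,'' \emph{J. Scheduling}, vol.~7, 2004.

\bibitem{KuSw} N.~Kumar and C.~Swamy, ``Single-source minimum-cost unsplittable flow in general directed graphs,'' arXiv:2612.31717, 2026.

\bibitem{APV} Y.~Azar, D.~Panigrahi, and O.~Vardi, ``Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan,'' arXiv:2612.30711, 2026.

\bibitem{EIS} S.~Even, A.~Itai, and A.~Shamir, ``On the complexity of timetable and multicommodity flow problems,'' \emph{SIAM J. Comput.}, vol.~5, no.~4, 1976.

\bibitem{CN} J.~Chuzhoy and J.~Naor, ``New hardness results for congestion minimization and machine scheduling,'' \emph{J. ACM}, vol.~53, no.~5, 2006.

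\bibitem{CGKT} J.~Chuzhoy, V.~Guruswami, S.~Khanna, and K.~Talwar, ``Hardness of routing with congestion in directed graphs,'' in \emph{Proc. STOC}, 2007.

\bibitem{CKNY} M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young, ``Incremental medians via online bidding,'' \emph{Algorithmica}, vol.~50, no.~4, 2008.

\bibitem{Gal} S.~Gal, \emph{Search Games}. Academic Press, 1980.

\bibitem{BCR} R.~A. Baeza-Yates, J.~C. Culberson, and G.~J.~E. Rawlins, ``Searching in the plane,'' \emph{Inf. Comput.}, vol.~106, no.~2, 1993.

\bibitem{BK} L.~Barto and M.~Kozik, ``Combinatorial gap theorem and reductions between promise CSPs,'' in \emph{Proc. SODA}, 2022.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\end{thebibliography}

\end{document}
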